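# The Integrated Free Log-Normal Limit for Deep Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting feature covariance spectrum of a deep Gaussian network with a fixed non-linear activation, initialized at the edge of chaos. Depth $d$, width $n$ and sample size $m$ diverge simultaneously, with $dm/n$ tending to a positive constant. The activation is Lipschitz with a piecewise Lipschitz derivative, and the variance is controlled by an attracting positive fixed point, by homogeneity, or by normalization. This covers ReLU with He initialization and critical tanh with biases. The inputs are normalized and satisfy a pairwise separation condition that is sharp up to a logarithm. After rescaling, the empirical spectrum converges to an explicit one-parameter law. This law does not depend on the data, and the activation enters only through the kurtosis of its derivative. It is also the limiting spectrum of the depth-averaged covariance of a linear network. In a window of width $1/d$ around criticality, we obtain a family of laws joining the free log-normal to a point mass.

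## 1 Introduction

Consider the fully connected network

$$
z_1^\alpha=\frac{\sigma_w}{\sqrt{n_0}}W_0x^\alpha+\sigma_bb_0,\qquad h_\ell^\alpha=\varphi(z_\ell^\alpha),\qquad z_{\ell+1}^\alpha=\frac{\sigma_w}{\sqrt n}W_\ell h_\ell^\alpha+\sigma_bb_\ell, \tag{1.1}
$$

with inputs $x^1,\dots,x^m\in\mathbb R^{n_0}$, hidden width $n$, and i.i.d. $\mathcal N(0,1)$ weights and biases. Its feature covariances are $\Phi_0=n_0^{-1}x^\top x$ and $\Phi_\ell=n^{-1}h_\ell^\top h_\ell\in\mathbb R^{m\times m}$. Given the first $\ell$ layers, the rows of $z_{\ell+1}$ are independent centered Gaussians with covariance

$$
K_\ell=\sigma_w^2\Phi_\ell+\sigma_b^2J,\qquad J=\mathbf 1\mathbf 1^\top .
$$

Li, de Dios Pont, Nica and Roy [1] studied the linear network. Sending first $d,n\to\infty$ and then $m\to\infty$, they found that the spectrum of $\Phi_d$ evolves on the clock $\tau=dm/n$. A compactly supported input spectrum $\rho_0$ becomes $\rho_0\boxtimes\nu_\tau$, where $\nu_\tau$ is the free log-normal law. Among their open problems are the simultaneous limit and the non-linear case, in which affine invariance is lost and eigenvalues couple to eigenvectors.

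We solve these two problems together for critically initialized networks. The activation is not shaped toward the identity, and the inputs need not be close to orthogonal. The answer is more universal than in the linear case, because the input spectrum disappears from it.

For $g\sim\mathcal N(0,1)$, let $V(q)=\sigma_b^2+\sigma_w^2\mathbb E\varphi(\sqrt qg)^2$ be the variance map, and let $q_*>0$ satisfy $V(q_*)=q_*$. Set

$$
\chi_*=\sigma_w^2\,\mathbb E\varphi'(\sqrt{q_*}g)^2,\qquad \kappa=\frac{\mathbb E\varphi'(\sqrt{q_*}g)^4}{\big(\mathbb E\varphi'(\sqrt{q_*}g)^2\big)^2}.
$$

The *edge of chaos* is the condition $\chi_*=1$ [2, 3]. There all correlations tend to one at a polynomial rate, so $\Phi_d$ has one large eigenvalue. Our subject is the distribution of the other $m-1$, which carry everything that distinguishes one input from another.

### 1.1 Main Results

**Assumption 1 (Activation).** The function $\varphi$ is fixed, Lipschitz and not affine. Its derivative is a Lipschitz function plus a step function with finitely many jumps, of sizes $a_k$ at points $\xi_k$.

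We attach two constants to the activation:

$$
(\gamma,c_*)=\begin{cases}\Big(1,\ \tfrac12\sigma_w^2q_*\,\mathbb E\varphi''(\sqrt{q_*}g)^2\Big)&\text{if there are no jumps},\\[1ex] \Big(\tfrac12,\ \tfrac{\sigma_w^2}{3\sqrt2\pi}\sum_ka_k^2e^{-\xi_k^2/2q_*}\Big)&\text{otherwise}.\end{cases} \tag{1.2}
$$

**Assumption 2 (Variance).** The parameters $\sigma_w,\sigma_b,q_*$ may depend on $n$. They converge, with positive limits for $\sigma_w$ and $q_*$, and one of the following holds.

- **(A)** The fixed point is attracting: $\lim|V'(q_*)|<1$.
- **(H)** $\varphi$ is positively homogeneous and $\sigma_b=0$.
- **(N)** $\sigma_b=0$, and (1.1) is modified by RMS normalization: each $h_\ell^\alpha$ is rescaled so that $K_\ell^{\alpha\alpha}=q_*$.

**Assumption 3 (Scaling and Data).** We have $d,m,n\to\infty$ with

$$
\kappa\,\frac{dm}{n}\to\tau\in(0,\infty),\qquad \gamma d\,(\chi_*-1)\to\omega\in\mathbb R .
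$$

The inputs are deterministic, $K_0^{\alpha\alpha}=q_*$ for all $\alpha$, and

$$
\Delta:=1-\max_{\alpha\ne\beta}\frac{|K_0^{\alpha\beta}|}{q_*}\qquad\text{satisfies}\qquad \frac{\Delta\,d^{1/\gamma}}{\log m}\to\infty. \tag{1.3}
$$

Since $\Delta\le1$, condition (1.3) requires $d^{1/\gamma}\gg\log m$. Nothing else is assumed about $n_0$ or about the spectrum of the data.

We describe a probability measure $\mu$ on $[0,\infty)$ by

$$
N_\mu(\lambda)=\int\frac{x}{x+\lambda}\,\mu(dx),\qquad\lambda>0 .
$$

This is $-G(-\lambda)$, where $G$ is the $T$-transform used in [1]. For a matrix $A\succeq0$ we write $N_A$ for the transform of its empirical spectral distribution. It counts the effective degrees of freedom per sample of ridge regression with kernel $A$.

**Theorem 1.1 (Universal Spectrum at the Edge of Chaos).** *Under Assumptions 1–3 with $\omega=0$, the empirical spectral distribution of*

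$$
\frac{\sigma_w^2}{q_*}(c_*d)^{1/\gamma}\,\Phi_d
$$

*converges weakly in probability to a law $\mu_\tau$ that depends only on $\tau$. It is determined by*

$$
N_{\mu_\tau}\!\left(\frac{\tau\cos^2\theta}{2\theta^2}-\frac{\sin\theta\cos\theta}{\theta}\right)=\frac{2\theta\tan\theta}{\tau}, \tag{1.4}
$$

*for all $\theta\in(0,\pi/2)$ with $2\theta\tan\theta<\tau$.*

Here are three examples.

- For ReLU with $\sigma_w^2=2$, $\sigma_b=0$ and $|x^\alpha|^2=n_0$, the matrix is $\frac{2d^2}{9\pi^2}\Phi_d$ and $\tau=\lim 2dm/n$. The lines through the inputs need only meet at angles much larger than $\sqrt{\log m}/d$. Even planar data are allowed if $d\gg m\sqrt{\log m}$.
- Critical tanh with fixed $\sigma_b>0$ falls under (A). Indeed, $0\le t\varphi(t)\varphi'(t)\le\varphi(t)^2$ gives $0\le q_*V'(q_*)\le q_*-\sigma_b^2$.
- Under (N), every activation in Assumption 1 becomes critical after a suitable constant is added, by the Gaussian Poincaré inequality.

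The next result connects this law to the free log-normal. Put $w(s)=\int_0^se^{-\omega t}\,dt$.

**Theorem 1.2 (Critical Window).** *Under Assumptions 1–3, the empirical spectral distribution of $\frac{\sigma_w^2}{q_*}(c_*d\,w(1))^{1/\gamma}\Phi_d$ converges weakly in probability to a law $\mu_{\tau,\omega}$. It is determined as follows. If $\eta>0$ and the solution of*

$$
u'=\eta+\omega u+\tfrac\tau2u^2,\qquad u(0)=0, \tag{1.5}
$$

*stays below $1$ on $[0,1]$, then*

$$
N_{\mu_{\tau,\omega}}\!\left(\frac{1-u(1)}{w(1)u'(1)}\right)=u(1). \tag{1.6}
$$

*Moreover, $\mu_{\tau,\omega}\to\nu_\tau$ as $\omega\to-\infty$, and $\mu_{\tau,\omega}\to\delta_1$ as $\omega\to+\infty$.*

We call $\mu_\tau=\mu_{\tau,0}$ the *integrated free log-normal* law, for the following reason.

**Theorem 1.3 (Integrated Free Log-Normal Form).** *Let $\Phi_\ell^{\rm lin}$ be the covariances of the linear network with $\varphi(t)=t$, $\sigma_w=1$, $\sigma_b=0$ and $\Phi_0=I$. If $d,m,n\to\infty$ and $dm/n\to\tau\in(0,\infty)$, then the empirical spectral distribution of*

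$$
\frac{1}{d\,w(1)}\sum_{\ell=1}^de^{-\omega\ell/d}\,\Phi^{\rm lin}_\ell
$$

*converges weakly in probability to $\mu_{\tau,\omega}$.*

Thus the last layer of a critical non-linear network has the same limiting spectrum as the average of all layers of a linear one. This averaging changes the conditioning substantially.

**Corollary 1.4 (Edges of the Support).** *The law $\mu_\tau$ has mean $1$ and variance $\tau/3$. The smallest and largest points of its support are*

$$
z_-=\max_{0<\theta<\pi/2}\left(\frac{\sin2\theta}{2\theta}-\frac{\tau\cos^2\theta}{2\theta^2}\right)>0,\qquad z_+=\min_{\theta>0}\left(\frac{\sinh2\theta}{2\theta}+\frac{\tau\cosh^2\theta}{2\theta^2}\right).
$$

*As $\tau\to\infty$, we have $z_-\sim1/(2\tau)$ and $z_+/z_-\sim\tau^2\min_{\theta>0}\theta^{-2}\cosh^2\theta\approx2.28\,\tau^2$.*

For $\nu_\tau$, the same ratio grows exponentially in $\tau$, by the support formula in [1].

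Section 2 compares the correlations with a reference flow, entry by entry. Section 3 shows that the non-linear drift becomes affine in nuclear norm, which decouples the eigenvalues from the eigenvectors. Section 4 derives and solves the resulting Burgers equation, and Section 5 lists open questions. Three technical proofs are in the appendices.

### 1.2 Related Work

The edge of chaos was introduced for deep networks in [2, 3], and the polynomial convergence of correlations at infinite width was obtained in [4]. Kernel spectra with the width sent to infinity first were studied in [5, 6]. In our scaling the infinite-width spectrum is $\delta_1$ (Lemma 3.1 with constant variances), so the whole spread of $\mu_\tau$ is a finite-width effect. For a fixed number of inputs, finite-width correlations of unshaped ReLU networks were analyzed in [7, 8], and shaped networks in [9]. The constant $\kappa$ is familiar from Jacobian spectra [10].

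At fixed depth with $m\propto n$, Fan and Wang [11] found the covariance spectrum for nearly orthogonal data; see also [12, 13]. They too linearize the kernel at each layer. Here correlations tend to one, and the error must be $o(1/d)$ per layer. The ratio $dm/n$ also appears in Bayesian inference for linear and shaped networks [14, 15].

The evolution equation we reach is not new. Up to rescaling, it is the large-dimension equation of the matrix Kesten recursion, which Gautié, Bouchaud and Le Doussal [16] derived and solved; see [17] for the related matrix exponential functionals. Our contribution is to prove that critical networks obey it.

The reading of compositional kernels as branching processes is due to Liang and Tran-Bach [18]. Our analysis of the reference flow adapts the classical survival estimate for critical branching processes [19]. The uniform average in Theorem 1.3 at $\omega=0$ parallels Zubkov's theorem [20] that the generation of the most recent common ancestor is asymptotically uniform.

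## 2 The Correlation Chain and Its Reference Flow

Throughout, $\|\cdot\|_p$ is the $L^p$ norm, $\|\cdot\|_*$ is the nuclear norm, and $\circ$ denotes entrywise products of matrices. Implicit constants and $o(1)$ terms are deterministic, and uniform in the layer and data indices. We often use $n\asymp dm$.

In case (A), let $\mathcal I$ be a closed interval of small fixed length centered at $q_*$. In cases (H) and (N), let $\mathcal I=\{q_*\}$. For $q\in\mathcal I$ define

$$
\psi_q(t)=\frac{\big(\sigma_w\varphi(\sqrt qt),\ \sigma_b\big)}{\sqrt{V(q)}}\in\mathbb R^2,\qquad \chi(q)=\mathbb E|\psi_q'(g)|^2 .
$$

Then $\mathbb E|\psi_q(g)|^2=1$, $\chi(q_*)=\chi_*$, and

$$
|\psi_q(t)-\psi_{q'}(t')|\lesssim|t-t'|+|q-q'|(1+|t|). \tag{2.1}
$$

We work with a Markov chain $(C_\ell,q_\ell)$ of correlation matrices and variances, with filtration $\mathcal F_\ell$. It starts from $C_0=K_0/q_*$ and $q_0^\alpha=q_*$. Given $\mathcal F_\ell$, draw i.i.d. vectors $g_1,\dots,g_n\sim\mathcal N(0,C_\ell)$ and set

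$$
v^\alpha=\frac1{\sqrt n}\big(\psi_{q_\ell^\alpha}(g_i^\alpha)\big)_{i\le n},\qquad\Lambda_\ell^\alpha=|v^\alpha|^2,
$$

$$
C_{\ell+1}^{\alpha\beta}=\Big\langle\frac{v^\alpha}{|v^\alpha|},\frac{v^\beta}{|v^\beta|}\Big\rangle,\qquad q_{\ell+1}^\alpha=\operatorname{proj}_{\mathcal I}\big(V(q_\ell^\alpha)\Lambda_\ell^\alpha\big).
$$

If $v^\alpha=0$, a fixed unit vector replaces $v^\alpha/|v^\alpha|$.

By Bernstein's inequality, $\mathbb P(|\Lambda_\ell^\alpha-1|>t\mid\mathcal F_\ell)$ is exponentially small in $n$ for each fixed $t>0$. So the chain can be coupled with the network in such a way that, with probability tending to one, $C_\ell$ is the correlation matrix of $K_\ell$ for all $\ell\le d$. On this event the diagonal entry $K_\ell^{\alpha\alpha}$ equals $q_\ell^\alpha$ in case (A), where the projection is never active. It equals $q_*\prod_{j<\ell}\Lambda_j^\alpha$ in case (H), and $q_*$ in case (N).

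For standard Gaussians $g,g'$ with correlation $\rho$, put

$$
f_q(\rho)=\mathbb E\langle\psi_q(g),\psi_q(g')\rangle=\sum_{k\ge0}p_k(q)\rho^k,\qquad F_q(x)=1-f_q(1-x).
$$

The $p_k(q)$ are squared norms of Hermite coefficients, so $f_q$ is a probability generating function.

**Lemma 2.1 (The Correlation Map).** *For $\mathcal I$ short and $n$ large, the following hold uniformly in $q,q'\in\mathcal I$ and $x\in[0,2]$.*

*(a) $V$ and $\chi$ have bounded first and second derivatives, $|F_q'(x)|\le\chi(q)$, and $|F_q'(x)-F_{q'}'(x)|\lesssim|q-q'|$. If $g,g'$ have correlation $1-x$, then*

$$
1-\mathbb E\langle\psi_q(g),\psi_{q'}(g')\rangle=\tfrac12\big(F_q(x)+F_{q'}(x)\big)+O(|q-q'|^2).
$$

*(b) As $x\downarrow0$, $F_q'(x)=\chi(q)-(\vartheta(q)+o(1))x^\gamma$. Here $\vartheta$ is positive and continuous, and $\gamma\vartheta(q_*)/(1+\gamma)=c_*$.*

*(c) For $x\in(0,1]$, $F_q(x)^{-\gamma}=\chi(q)^{-\gamma}\big(x^{-\gamma}+c_q(x)\big)$. Here $c_q(x)\asymp1$, and $c_q(x)-c_*\to0$ as $x$, $q-q_*$ and $1/n$ tend to zero.*

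*(d) For $y\in(0,1]$, $|F_q(x)/F_q(y)-1|\le|x/y-1|$.*

*(e) On $[1,2]$ we have $x-F_q(x)\gtrsim1$. Unless $\varphi$ is even, also $F_q(x)\gtrsim1$ there.*

The proof is in Appendix A.

In case (A), the variances fluctuate by $n^{-1/2}$, which can be much larger than the drift $1/d$. We absorb these fluctuations by letting the first input drive a reference flow. Write $F_{0:\ell}$ for the composition of $F_{q_0^1},\dots,F_{q_{\ell-1}^1}$, applied in this order. Define

$$
\varepsilon_\ell=F_{0:\ell}(1),\qquad x_\ell^{\alpha\beta}=1-C_\ell^{\alpha\beta},\qquad\bar x_\ell^{\alpha\beta}=F_{0:\ell}(x_0^{\alpha\beta}).
$$

Note that $\varepsilon_{\ell+1}$ and $\bar x_{\ell+1}$ are $\mathcal F_\ell$-measurable. Also define, with $\alpha\neq\beta$,

$$
P_\ell=\prod_{j<\ell}\chi(q_j^1),\quad Q_\ell=\prod_{j<\ell}\big(\Lambda_j^1\vee\tfrac12\big),\quad r_\ell^{\alpha\beta}=\frac{x_\ell^{\alpha\beta}}{\bar x_\ell^{\alpha\beta}}-1,\quad\delta_\ell^{\alpha\beta}=\frac{q_\ell^\alpha-q_\ell^\beta}{(\bar x_\ell^{\alpha\beta})^{1/2}}.
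$$

Let $\mathcal G_\ell\in\mathcal F_\ell$ be the event that, for all $j\le\ell$ and $\alpha\ne\beta$,

$$
\max\big\{|q_j^1-q_*|,\ |\log(P_j/\chi_*^j)|,\ |\log Q_j|,\ |r_j^{\alpha\beta}|,\ |\delta_j^{\alpha\beta}|\big\}\le m^{-1/4}. \tag{2.2}
$$

**Proposition 2.2 (Entrywise Control).** *Suppose Assumptions 1–3 hold, with (1.3) weakened to $\Delta\ge n^{-3}$. Then $\mathbb P(\mathcal G_d)\to1$. For each fixed $p\ge2$ and all $\ell\le d$,*

$$
\|r_\ell^{\alpha\beta}1_{\mathcal G_\ell}\|_p\lesssim m^{-1/2},\qquad\|\delta_\ell^{\alpha\beta}1_{\mathcal G_\ell}\|_p\lesssim n^{-1/2}.
$$

*Moreover, $m^{-1}\sum_\alpha|\log(K_d^{\alpha\alpha}/q_*)|\to0$ in probability.*

The proof is in Appendix B.

Iterating Lemma 2.1(c) gives, for $x\in(0,1]$,

$$
F_{0:\ell}(x)^{-\gamma}=P_\ell^{-\gamma}\Big(x^{-\gamma}+\sum_{j<\ell}P_j^\gamma\,c_{q_j^1}\big(F_{0:j}(x)\big)\Big). \tag{2.3}
$$

On $\mathcal G_\ell$ we have $P_j^\gamma=(1+o(1))e^{\omega j/d}$. Hence $F_{0:j}(x)\lesssim(j+1)^{-1/\gamma}$, and the factors $c_{q_j^1}$ in (2.3) equal $c_*+o(1)$ for $j\ge\sqrt d$.

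From now on, fix $s_0\in(0,1)$ and consider layers with $s:=\ell/d\in[s_0,1]$. On $\mathcal G_\ell$, formula (2.3) gives

$$
\varepsilon_\ell^{-\gamma}=(c_*+o(1))\,d\,w(s),\qquad F_{0:\ell}(x)=(1+o(1))\,\varepsilon_\ell\quad\text{if }x\le1\text{ and }x^{-\gamma}=o(d). \tag{2.4}
$$

In particular $\varepsilon_\ell\lesssim1/d$. By Lemma 2.1(c) and (e), after a bounded number $\ell_0$ of layers every pair satisfies $\Delta\lesssim\bar x_{\ell_0}^{\alpha\beta}\le1$. For even $\varphi$ this uses $F_q(x)=F_q(2-x)$. Restarting (2.3) at $\ell_0$ and using (1.3) and (2.2), we obtain

$$
\bar x_\ell^{\alpha\beta}=(1+o(1))\,\varepsilon_\ell,\qquad x_\ell^{\alpha\beta}=(1+o(1))\,\varepsilon_\ell\qquad\text{on }\mathcal G_\ell,\text{ for }\alpha\ne\beta. \tag{2.5}
$$

## 3 Linearization of the Drift

By (2.5), the features are nearly equiangular. This does not determine their spectrum, since $m^2$ small entries can move all the eigenvalues. For the reference flow, the positivity of the coefficients $p_k$ gives the missing control.

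**Lemma 3.1 (The Reference Flow Forgets the Data).** *The matrix $Y_\ell=J-\bar x_\ell/\varepsilon_\ell$ is a correlation matrix, and $\|Y_\ell-I\|_*=o(m)$ on $\mathcal G_\ell$.*

*Proof.* The map $\rho\mapsto1-F_{0:\ell}(1-\rho)$ is a composition of probability generating functions, so it is one as well. Conditioning the corresponding variable to be positive gives a probability vector $(\pi_k)_{k\ge1}$ with

$$
1-\frac{F_{0:\ell}(1-\rho)}{\varepsilon_\ell}=\sum_{k\ge1}\pi_k\rho^k,\qquad Y_\ell=\sum_{k\ge1}\pi_kC_0^{\circ k}.
$$

The first claim now follows from the Schur product theorem.

Let $k_0=2\Delta^{-1}\log m$. For $k>k_0$, the off-diagonal entries of $C_0^{\circ k}$ are at most $m^{-2}$ in absolute value, so $\|C_0^{\circ k}-I\|_*\le1$. For $k\le k_0$, this norm is at most $2m$. Finally,

$$
\sum_{k\le k_0}\pi_k\le4\sum_k\pi_k(1-1/k_0)^k=4\Big(1-\frac{F_{0:\ell}(1/k_0)}{\varepsilon_\ell}\Big)=o(1)
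$$

by (2.4), because (1.3) says that $k_0^\gamma=o(d)$. ∎

Define the rescaled correlation, its update before normalization, and the mean of that update:

$$
\Psi_\ell=\frac{C_\ell}{\varepsilon_\ell},\qquad B=\frac{[\langle v^\alpha,v^\beta\rangle]_{\alpha,\beta}}{\varepsilon_{\ell+1}},\qquad\Sigma=\mathbb E[B\mid\mathcal F_\ell].
$$

**Proposition 3.2 (Affine Drift).** *On $\mathcal G_\ell$ there is an $\mathcal F_\ell$-measurable decomposition*

$$
\Sigma=a\Psi_\ell+(1-a)I+tJ+\mathcal E,
$$

*where*

$$
1-a=\frac{1+o(1)}{d\,w(s)},\qquad t=o(1/\varepsilon_\ell),\qquad\mathbb E\big[\|\mathcal E\|_*1_{\mathcal G_\ell}\big]=o(m/d).
$$

*Proof.* Drop the index $\ell$. Write $F=F_{q^1}$ and $\varepsilon'=F(\varepsilon)=(1+o(1))\varepsilon$. Expand $F$ about its tangent at $\varepsilon$ by setting

$$
a=\frac{\varepsilon F'(\varepsilon)}{\varepsilon'},\qquad t=\frac{1-F'(\varepsilon)}{\varepsilon'}-(1-a),\qquad\Gamma(x)=\frac{F(\varepsilon)+F'(\varepsilon)(x-\varepsilon)-F(x)}{\varepsilon'}.
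$$

Then

$$
\frac{1-F(x)}{\varepsilon'}=a\,\frac{1-x}{\varepsilon}+t+\Gamma(x). \tag{3.1}
$$

Lemma 2.1(b) gives $1-a=(c_*+o(1))\varepsilon^\gamma$ and $F'(\varepsilon)=1+o(1)$. With (2.4), this proves the claims about $a$ and $t$. Three errors remain. In the last two we use $\|A\|_*\le\sqrt m\|A\|_F$, which shows that a matrix whose entries have $L^2$ norm $o(1/(d\sqrt m))$ has expected nuclear norm $o(m/d)$.

*Step 1: the reference flow.* The Taylor coefficients of $f_{q^1}$ at $1-\varepsilon\ge0$ are nonnegative. Hence, for $|y|\le1$,

$$
\Gamma(\varepsilon(1-y))=\sum_{k\ge2}\Gamma_ky^k,\qquad\Gamma_k\ge0,\qquad\sum_k\Gamma_k=\Gamma(0)=1-a .
$$

Entrywise multiplication by a correlation matrix preserves positivity and trace, so it contracts the nuclear norm of symmetric matrices. Since $Y^{\circ k}-I=Y^{\circ(k-1)}\circ(Y-I)$, Lemma 3.1 gives

$$
\big\|[\Gamma(\bar x^{\alpha\beta})]-(1-a)I\big\|_*\le(1-a)\|Y-I\|_*=o(m/d).
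$$

*Step 2: the fluctuations.* For $x=(1+o(1))\varepsilon$, Lemma 2.1(b) gives $\Gamma'(x)=o(\varepsilon^{\gamma-1})$. By (2.5),

$$
|\Gamma(x^{\alpha\beta})-\Gamma(\bar x^{\alpha\beta})|\le o(1/d)\,|r^{\alpha\beta}|\qquad(\alpha\ne\beta).
$$

The diagonal difference is zero. By Proposition 2.2, these entries have $L^2$ norm $o(1/(d\sqrt m))$ on $\mathcal G_\ell$.

*Step 3: unequal variances.* It remains to compare $\Sigma^{\alpha\beta}$ with the left side of (3.1) at $x=x^{\alpha\beta}$. They agree on the diagonal. Put $e_\alpha=|q^\alpha-q^1|$. On $\mathcal G_\ell$, Proposition 2.2 gives

$$
\|e_\alpha\|_2\lesssim\frac1{d\sqrt m},\qquad \|e_\alpha^2/\varepsilon\|_2\lesssim\frac1{dm}.
$$

Let $k_\alpha=(F_{q^\alpha}(\varepsilon)-F(\varepsilon))/(2\varepsilon')$, which is $O(e_\alpha)$. For $\alpha\ne\beta$, Lemma 2.1(a) and (2.5) give

$$
\frac{1-F(x^{\alpha\beta})}{\varepsilon'}-\Sigma^{\alpha\beta}=k_\alpha+k_\beta+o(1)(e_\alpha+e_\beta)+O\Big(\frac{e_\alpha^2+e_\beta^2}{\varepsilon}\Big).
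$$

The last two terms have $L^2$ norm $o(1/(d\sqrt m))$. The first two form the matrix $k\mathbf 1^\top+\mathbf 1k^\top-2\operatorname{diag}(k)$. Its nuclear norm is at most $4\sqrt m\,|k|$, which has expectation $O(\sqrt m/d)$ on $\mathcal G_\ell$. ∎

Both $\gamma$ and $c_*$ have cancelled from the rate $1-a$. This is why smooth and kinked activations share one limit.

## 4 Mean-Field Limit and the Integrated Free Log-Normal Law

The second ingredient is the effect of sampling $n$ neurons. The next lemma needs no independence between coordinates and no bound on $\|\Sigma\|$. It is proved in Appendix C.

**Lemma 4.1 (One Sampling Step).** *Let $m\le n$, and let $y,y_1,\dots,y_n$ be i.i.d. in $\mathbb R^m$ with $\mathbb Eyy^\top\preceq\Sigma$. Put $B=\Sigma+\frac1n\sum_i(y_iy_i^\top-\mathbb Eyy^\top)$ and $R=(\Sigma+\lambda)^{-1}$. If $\|y^\top Ry\|_4\lesssim m$, then*

$$
\mathbb EN_B(\lambda)-N_\Sigma(\lambda)=-\frac{\lambda}{mn}\mathbb E\big[y^\top Ry\cdot y^\top R^2y\big]+O\Big(\frac1n+\Big(\frac mn\Big)^{5/4}\Big),
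$$

$$
\mathbb E\big(N_B(\lambda)-N_\Sigma(\lambda)\big)^2\lesssim\frac1n+\Big(\frac mn\Big)^2 .
$$

We also need the following bound, valid for $A\succeq0$ and a positive diagonal matrix $L$:

$$
|N_{L^{1/2}AL^{1/2}}(\lambda)-N_A(\lambda)|\le\frac1{4m}\sum_\alpha|\log L_{\alpha\alpha}|. \tag{4.1}
$$

To see it, let $A_t=L^{t/2}AL^{t/2}$. Then $\frac{d}{dt}N_{A_t}=\frac1m\operatorname{Tr}[\log L\cdot\lambda A_t(A_t+\lambda)^{-2}]$, and the second factor has operator norm at most $1/4$.

Set $N_\ell=N_{Q_\ell\Psi_\ell}$. The factor $Q_\ell$ will cancel the common part of the normalization. Define the Burgers operator with source

$$
\mathcal L_sN=\tau\lambda N\partial_\lambda N+\frac1{w(s)}\Big((1+\lambda)\partial_\lambda N+\frac{1-N}{\lambda}\Big). \tag{4.2}
$$

Its first term is the operator found in [1].

**Proposition 4.2 (Burgers Equation with a Source).** *Uniformly for $s_0d\le\ell<d$ and $\lambda$ in compact subsets of $(0,\infty)$,*

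$$
\mathbb E\Big[1_{\mathcal G_\ell}\Big|\mathbb E[N_{\ell+1}(\lambda)-N_\ell(\lambda)\mid\mathcal F_\ell]-\tfrac1d\mathcal L_sN_\ell(\lambda)\Big|\Big]=o(1/d),
$$

$$
\mathbb E\big[1_{\mathcal G_\ell}(N_{\ell+1}(\lambda)-N_\ell(\lambda))^2\big]=o(1/d).
$$

*Proof.* We condition on $\mathcal F_\ell$, work on $\mathcal G_\ell$, and keep the notation of Proposition 3.2. All bounds are uniform for $\lambda$ in compact sets. On such sets every derivative of $N_A$ is bounded uniformly in $A\succeq0$.

*Step 1: the constant direction.* Let $A$ be either $\Sigma$ or $A_0:=a\Psi+(1-a)I$, and let $R_A=(A+\lambda)^{-1}$. By (2.2), (2.5) and Lemma 2.1(a), the first column of $A+\lambda$ is $t_A\mathbf 1+k$, with $t_A\asymp1/\varepsilon$ and $|k|\lesssim\sqrt m$. Thus $R_A\mathbf 1=t_A^{-1}(\mathbf e_1-R_Ak)$. It follows that

$$
|R_A\mathbf 1|\lesssim\varepsilon\sqrt m,\qquad\mathbf 1^\top R_A\mathbf 1\lesssim\varepsilon+\varepsilon^2m=o(\varepsilon m). \tag{4.3}
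$$

*Step 2: the drift.* The resolvent identity and (4.3) give

$$
|N_\Sigma-N_{A_0}|\lesssim|t|\varepsilon^2+\|\mathcal E\|_*/m=o(1/d)+\|\mathcal E\|_*/m .
$$

Passing from $\Psi$ to $A_0$ moves each eigenvalue $x$ by $(1-a)(1-x)$. Uniformly in $x\ge0$, this changes $x/(x+\lambda)$ by $(1-a)\lambda(1-x)(x+\lambda)^{-2}+O(d^{-2})$. Averaging over the eigenvalues gives

$$
N_\Sigma-N_\Psi=\frac{1}{d\,w(s)}\Big((1+\lambda)\partial_\lambda N_\Psi+\frac{1-N_\Psi}{\lambda}\Big)+o(1/d)+O(\|\mathcal E\|_*/m). \tag{4.4}
$$

Since second derivatives are bounded, we also get $|\partial_\lambda N_\Sigma-\partial_\lambda N_\Psi|\lesssim(1/d+\|\mathcal E\|_*/m)^{1/2}$.

*Step 3: the noise.* Let $\tilde\varphi_q$ be the first component of $\psi_q$. The second component is constant, so $B$ has the form required in Lemma 4.1, with

$$
y^\alpha=\tilde\varphi_{q^\alpha}(g^\alpha)/\sqrt{\varepsilon'},\qquad g\sim\mathcal N(0,C_\ell).
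$$

Put $D=\tilde\varphi_{q^1}'(g^1)$. This variable is bounded, and $\mathbb ED^4=\kappa+o(1)$.

By (2.1) and (2.2), replacing $q^\alpha$ by $q^1$ changes $y^\alpha$ by $o(1)$ in every $L^p$. Next expand $\tilde\varphi_{q^1}(g^\alpha)$ to first order at $g^1$. The remainder is $O(|g^\alpha-g^1|^2)$ unless a jump of the derivative lies between the two points. That event has probability $o(1)$, and on it the remainder is $O(|g^\alpha-g^1|)$. Since $\|g^\alpha-g^1\|_p\lesssim\sqrt\varepsilon$, we obtain

$$
y=\frac{Dg+U\mathbf 1}{\sqrt{\varepsilon'}}+y_{\rm err},\qquad\|U\|_p\lesssim1,\qquad\big\||y_{\rm err}|\big\|_p=o(\sqrt m). \tag{4.5}
$$

Let $R=R_\Sigma$ and $j\in\{1,2\}$. Writing $g=g^1\mathbf 1+(g-g^1\mathbf 1)$ and using (4.3) shows that $\|g^\top R^jg\|_p\lesssim\varepsilon m$. Then (4.3) and (4.5) give

$$
\|y^\top R^jy\|_p\lesssim m,\qquad\big\|y^\top R^jy-D^2g^\top R^jg/\varepsilon\big\|_p=o(m).
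$$

The Gaussian form $g^\top R^jg/\varepsilon$ has mean $\operatorname{Tr}T_j\lesssim m$ and variance $2\|T_j\|_F^2$, where $T_j=R^{j/2}\Psi R^{j/2}$. Proposition 3.2 and (4.3) give

$$
\|T_j-R^j\Sigma\|_*\lesssim m/d+|t|\,\mathbf 1^\top R\mathbf 1+\|\mathcal E\|_*=o(m)+\|\mathcal E\|_* .
$$

Also $\|R^j\Sigma\|_F\lesssim\sqrt m$. Hence

$$
\big\|y^\top R^jy-D^2\operatorname{Tr}R^j\Sigma\big\|_2\lesssim o(m)+\|\mathcal E\|_* .
$$

Now $\operatorname{Tr}R\Sigma=mN_\Sigma$ and $\operatorname{Tr}R^2\Sigma=-m\partial_\lambda N_\Sigma$, while $\kappa m/n=(\tau+o(1))/d$. Lemma 4.1 therefore yields

$$
\mathbb E[N_B\mid\mathcal F_\ell]-N_\Sigma=\frac\tau d\lambda N_\Sigma\partial_\lambda N_\Sigma+o(1/d)+O\Big(\frac{\|\mathcal E\|_*}{md}\Big). \tag{4.6}
$$

It also shows that $N_B-N_\Sigma$ has conditional second moment $o(1/d)$.

*Step 4: normalization.* Outside an exponentially unlikely event, all $\Lambda^\alpha\ge1/2$. Then $Q_{\ell+1}\Psi_{\ell+1}=Q_\ell L^{1/2}BL^{1/2}$, with $L_{\alpha\alpha}=\Lambda^1/\Lambda^\alpha$. By (2.1), $\Lambda^\alpha-\Lambda^1$ is an average of $n$ centered i.i.d. variables with $L^2$ norm $O(\sqrt\varepsilon)$. So (4.1) gives

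$$
\mathbb E\big[|N_{\ell+1}(\lambda)-N_B(\lambda/Q_\ell)|\;\big|\;\mathcal F_\ell\big]\lesssim(dn)^{-1/2}=o(1/d). \tag{4.7}
$$

Add (4.4) and (4.6) at the argument $\lambda/Q_\ell=(1+o(1))\lambda$, and use Step 2 to replace $\Sigma$ by $\Psi$ on the right of (4.6). Together with (4.7) and the bound on $\mathcal E$, this proves the first claim.

For the second claim, the differences in (4.4) and (4.7) are bounded by $1$. Each is $O(1/d)$ plus a term of $L^1$ norm $o(1/d)$, so each has second moment $o(1/d)$. The remaining difference $N_B-N_\Sigma$ was handled in Step 3. ∎

### 4.1 Solution by Characteristics

*Proof of Theorems 1.1 and 1.2.* Let $u$ solve (1.5). Differentiating gives $u''=(\omega+\tau u)u'$, so $u'>0$. Assume $u(1)<1$, and put

$$
\lambda(s)=\frac{1-u(s)}{w(s)u'(s)},\qquad0<s\le1 .
$$

Since $w'+\omega w=1$, logarithmic differentiation gives the characteristic system

$$
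\lambda'=-\tau u\lambda-\frac{1+\lambda}{w},\qquad u'=\frac{1-u}{w\lambda}. \tag{4.8}
$$

Let $Z_\ell=N_\ell(\lambda(\ell/d))-u(\ell/d)$, so that $|Z_\ell|\le1$. By Proposition 4.2, (4.8) and Taylor's formula,

$$
\mathbb E[Z_{\ell+1}-Z_\ell\mid\mathcal F_\ell]=\frac1d\Big(\tau\lambda\,\partial_\lambda N_\ell-\frac1{w\lambda}\Big)Z_\ell,
$$

up to an error with $L^1$ norm $o(1/d)$ on $\mathcal G_\ell$. The coefficient of $Z_\ell$ is negative, because $\partial_\lambda N_\ell\le0$. The increment has second moment $o(1/d)$ on $\mathcal G_\ell$, and $\mathcal G_{\ell+1}\subset\mathcal G_\ell$. Therefore

$$
\mathbb E[Z_{\ell+1}^21_{\mathcal G_{\ell+1}}]\le\mathbb E[Z_\ell^21_{\mathcal G_\ell}]+o(1/d),\qquad s_0d\le\ell<d. \tag{4.9}
$$

To start the recursion, note that the compression of $\Psi_\ell$ to $\mathbf 1^\perp$ has trace $\sum_{\alpha,\beta}x_\ell^{\alpha\beta}/(m\varepsilon_\ell)$. On $\mathcal G_\ell$ this is $(1+o(1))m$, by (2.5). Interlacing then gives $N_\ell(\lambda)\le1/m+2/\lambda$. Using this at $\ell=\lceil s_0d\rceil$ and summing (4.9), we find

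$$
\limsup\mathbb E[Z_d^21_{\mathcal G_d}]\le\big(2/\lambda(s_0)+u(s_0)\big)^2 .
$$

The right side tends to zero as $s_0\downarrow0$. Hence $N_d(\lambda(1))\to u(1)$ in probability.

We next check that every $\lambda>0$ is reached. As $\eta$ increases from zero, $N:=u(1)$ increases continuously through $(0,1)$. Let $\pi_\omega$ be the probability measure on $[0,1]$ with density $e^{-\omega(1-s)}/w(1)$. Integrating

$$
u'(s)=u'(1)\exp\Big(-\omega(1-s)-\tau\int_s^1u\Big) \tag{4.10}
$$

over $[0,1]$ gives

$$
\lambda(1)=\frac{1-N}{N}\int_0^1\exp\Big(-\tau\int_s^1u\Big)\,\pi_\omega(ds). \tag{4.11}
$$

The integral lies in $[e^{-\tau},1]$. So $\lambda(1)$ takes every positive value, and $N\le1/(1+\lambda(1))$.

Thus $N_d(\lambda)$ has a deterministic limit in probability for every $\lambda>0$, and this limit vanishes as $\lambda\to\infty$. No mass escapes to infinity. By the continuity theorem for Stieltjes transforms, the spectral distribution of $Q_d\Psi_d$ converges in probability to a law satisfying (1.6).

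On $\mathcal G_d$ we have $Q_d\to1$ and $\varepsilon_d(c_*d\,w(1))^{1/\gamma}\to1$. By (4.1) and the last part of Proposition 2.2, we may replace $C_d$ by $K_d/q_*$. Finally, $K_d-\sigma_w^2\Phi_d$ has rank at most one. This proves the convergence in Theorem 1.2.

For $\omega=0$ and $\eta=2\theta^2/\tau$, the solution is $u(s)=\frac{2\theta}\tau\tan(\theta s)$. Then (1.6) becomes (1.4), which proves Theorem 1.1.

It remains to take the limits in $\omega$. Fix $N\in(0,1)$ in (4.11).

- As $\omega\to+\infty$, we have $\pi_\omega\to\delta_1$. So $\lambda(1)\to(1-N)/N$, the inverse transform of $\delta_1$.
- As $\omega\to-\infty$, we have $\pi_\omega\to\delta_0$. By (4.10), $u'(s)\,ds\le e^\tau\pi_\omega(ds)$, so $u\to N$ on $(0,1]$. Hence $\lambda(1)\to e^{-\tau N}(1-N)/N$. This is the inverse transform of $\nu_\tau$, whose defining relation is $G(z)=(ze^{-\tau G(z)}-1)^{-1}$ [1].

The transforms are monotone, so convergence of their inverses gives weak convergence of the laws. ∎

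**Remark 4.3 (Sharpness of the Separation).** Suppose $\Delta\ge n^{-3}$, and the inputs form $m/2$ pairs with $x_0^{\alpha\beta}=o(d^{-1/\gamma})$ uniformly. On $\mathcal G_d$, each pair has $x_d^{\alpha\beta}\le2P_dx_0^{\alpha\beta}=o(\varepsilon_d)$. The compression of $\Psi_d$ to the span of the pair differences then has trace $o(m)$. So every limit of the spectrum has mass at least $1/2$ at zero. But $\mu_{\tau,\omega}$ has no atom at zero, since $N\to1$ as $\lambda\to0$ in (4.11). Thus (1.3) is sharp up to the logarithm.

### 4.2 The Depth Average of a Linear Network

*Proof of Theorem 1.3.* Put $\rho=e^{-\omega/d}$ and $A_k=\sum_{\ell=1}^k\rho^{\ell-1}\Phi^{\rm lin}_\ell$. Each step of the linear chain replaces a matrix by the sample covariance of $n$ Gaussian vectors with that covariance. In law, this step commutes with congruences, which is the affine invariance of [1]. Therefore

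$$
A_{k+1}\overset{d}{=}(\Phi_1^{\rm lin})^{1/2}(I+\rho A_k')(\Phi_1^{\rm lin})^{1/2},
$$

where $A_k'$ is a copy of $A_k$ independent of $\Phi_1^{\rm lin}$. The right side has the eigenvalues of $(I+\rho A_k')^{1/2}\Phi_1^{\rm lin}(I+\rho A_k')^{1/2}$. By orthogonal invariance, their conditional law depends only on the eigenvalues of $A_k'$.

Let $\tilde A_0=0$, and let $\tilde A_{k+1}$ be the sample covariance of $n$ vectors with law $\mathcal N(0,I+\rho\tilde A_k)$. By induction, the spectra of $A_k$ and $\tilde A_k$ have the same law.

Put $t_k=\sum_{j<k}\rho^j=(1+o(1))\,d\,w(k/d)$ and $\Psi_k=\tilde A_k/t_k$. For this chain Proposition 3.2 holds exactly, with $1-a=1/t_{k+1}$, $t=0$ and $\mathcal E=0$. The vector $y$ of Lemma 4.1 is now $\mathcal N(0,\Sigma)$, so $y^\top R^jy=\operatorname{Tr}R^j\Sigma+O(\sqrt m)$ in every $L^p$. Hence (4.4) and (4.6) hold with $\kappa=1$. So does Proposition 4.2, with $Q_k=1$ and no exceptional event.

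Finally, $\mathbb E\operatorname{Tr}\Psi_k=m$ gives the starting bound $\mathbb EN_{\Psi_k}(\lambda)\le1/\lambda$. The argument of Section 4.1 now applies. ∎

### 4.3 Support of the Integrated Free Log-Normal

*Proof of Corollary 1.4.* Let $G$ be the $T$-transform of $\mu_\tau$, and put $t=\theta^2$. For small $t>0$, equation (1.4) reads

$$
G(z(t))=-\frac2\tau\theta\tan\theta,\qquad z(t)=\frac{\sin2\theta}{2\theta}-\frac{\tau\cos^2\theta}{2\theta^2}. \tag{4.12}
$$

The function $\theta\tan\theta$ is real analytic in $t\in(-\infty,\pi^2/4)$, with positive derivative. The function $z$ is analytic in $t$ except for a simple pole at $0$.

For $t<0$, $z$ is $\tau/(2|t|)$ plus a power series in $|t|$ with positive coefficients. It is therefore strictly convex, with a single critical point, where it equals $z_+>1$.

For $0<\theta<\pi/2$, put $c=\theta^{-1}\cos\theta$ and $T=\theta\tan\theta$. Then $z=c\sin\theta-\tau c^2/2$, and

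$$
\frac{dz}{d\theta}=c\,|c'|\Big(\tau-T+\frac{\theta^2}{1+T}\Big).
$$

Since $T'>2\theta$, the bracket decreases strictly from $\tau$ to $-\infty$. So $z$ has a single critical point here, where it equals $z_-<1$. As $z=0$ at $\theta=\pi/2$, we have $z_->0$.

Consequently $z(t)$ has an analytic inverse near the arc $(z_+,\infty]\cup(-\infty,z_-)$ of the extended real line. By the identity theorem, (4.12) continues $G$ across this arc with real values. Stieltjes inversion and the absence of an atom at zero give $\operatorname{supp}\mu_\tau\subset[z_-,z_+]$. Both endpoints belong to the support, because $dG/dz$ is unbounded near them.

With $p=-2t/\tau$, we have $z=1/p+1+\tau/2+O(p)$ and $G=p-\tau p^2/6+O(p^3)$. Thus $G(z)=z^{-1}+(1+\tau/3)z^{-2}+O(z^{-3})$, which gives the mean and variance.

Finally, $z_-\le\max_c(c-\tau c^2/2)=1/(2\tau)$, and choosing $c=1/\tau$ matches this bound as $\tau\to\infty$. The formula for $z_+$ gives $z_+/\tau\to\frac12\min_\theta\theta^{-2}\cosh^2\theta$. ∎

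## 5 Discussion

At the edge of chaos, layer $\ell$ replaces a fraction $1/\ell$ of the rescaled covariance by the identity. Each such contribution then evolves as in a linear network, and the last layer holds their uniform average. The input covariance has vanishing weight in this average, which explains the universality. The recently added contributions are still well conditioned, which explains why the edge ratio is polynomial in $\tau$.

Several questions remain open. Our theorems concern the empirical distribution, so $o(m)$ eigenvalues may lie outside $[z_-,z_+]$ and retain information about the data. In particular, we do not prove that the smallest eigenvalue converges to $z_-$. The critical point $q_*=0$, which includes tanh without biases, is not covered, nor are non-Gaussian weights. Finally, the neural tangent kernel in this regime would require control of the dependence between the forward and backward passes.

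## Appendix A. Calculations on the Correlation Map

*Proof of Lemma 2.1.* **(a)** The Hermite expansion gives

$$
F_q'(x)=\frac{\sigma_w^2q}{V(q)}\,\mathbb E\big[\varphi'(\sqrt qg)\varphi'(\sqrt qg')\big],
$$

so $|F_q'|\le\chi(q)$. The expectation is the integral of a bounded function against $\mathcal N(0,qI_2)$. Derivatives in $q$ can be placed on this density, so they are bounded uniformly in $x$. The same argument treats $\chi$, and also $V$, whose integrand has polynomial growth.

For the last identity, apply $2\langle a,b\rangle=|a|^2+|b|^2-|a-b|^2$ to the Hermite coefficients of $\psi_q$ and $\psi_{q'}$. The error is at most $\mathbb E|\psi_q(g)-\psi_{q'}(g)|^2\lesssim|q-q'|^2$, by (2.1).

**(b)** We have

$$
\chi(q)-F_q'(x)=\frac{\sigma_w^2q}{2V(q)}\,\mathbb E\big(\varphi'(\sqrt qg)-\varphi'(\sqrt qg')\big)^2 .
$$

Without jumps, the expectation equals $2q\int_{1-x}^1\mathbb E_\rho[\varphi''(\sqrt qg)\varphi''(\sqrt qg')]\,d\rho$. As $\rho\uparrow1$, the integrand increases to $\mathbb E\varphi''(\sqrt qg)^2>0$. The convergence is uniform in $q$ by Dini's theorem.

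With jumps, use the independence of $g+g'$ and $g-g'\sim\mathcal N(0,2x)$. The point $\xi_k/\sqrt q$ lies between $g$ and $g'$ with probability

$$
\Big(\frac{\sqrt2}{\pi}e^{-\xi_k^2/2q}+o(1)\Big)\sqrt x .
$$

Two such points do so with probability $O(x)$. The Lipschitz part of $\varphi'$ contributes $O(x)$, and the cross term contributes $O(x^{3/4})$. In both cases we recover (1.2).

**(c)** The function $F_q$ is concave on $[0,1]$ and vanishes at $0$. So $F_q(x)/(\chi(q)x)$ is nonincreasing. Its value at $1$ is bounded below, since $\varphi$ is not constant. By (b), near zero it equals

$$
1-\frac{\vartheta(q)+o(1)}{(1+\gamma)\chi(q)}\,x^\gamma .
$$

The claims follow from $c_q(x)=x^{-\gamma}\big[(F_q(x)/(\chi(q)x))^{-\gamma}-1\big]$.

**(d)** Let $\rho=1-x\in[-1,1]$ and $\bar\rho=1-y\in[0,1)$. Then

$$
\Big|\frac{f_q(\rho)-f_q(\bar\rho)}{\rho-\bar\rho}\Big|\le\sum_kp_k\sum_{j<k}\bar\rho^{\,j}=\frac{F_q(y)}{y}.
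$$

**(e)** For $\mathcal I$ short, $\chi(q)$ is as close to $1$ as we like. Then (c) gives $f_q(0)=1-F_q(1)\gtrsim1$. For $\rho\le0$, it follows that $f_q(\rho)-\rho\ge f_q(0)-|\chi(q)-1|\gtrsim1$. Also $1-f_q(\rho)\ge\sum_{k\text{ odd}}p_k(q)$, which is bounded below unless $\varphi$ is even. ∎

## Appendix B. Entrywise Estimates

We use the following inequality [21, Proposition 2.1]. If $p\ge2$ and $\mathbb E[M\mid X]=0$, then

$$
\|X+M\|_p^2\le\|X\|_p^2+(p-1)\|M\|_p^2. \tag{B.1}
$$

In particular, averaging $n$ centered i.i.d. variables gains a factor $O(n^{-1/2})$ in $L^p$.

*Proof of Proposition 2.2.*

*Step 1: one input.* The variables $\log(\Lambda_j^\alpha\vee\frac12)$ have conditional mean and variance $O(1/n)$. By Doob's inequality, their partial sums up to time $d$ have expected maximal modulus $O(\sqrt{d/n})=O(m^{-1/2})$.

In case (A), put $e_\ell=q_\ell^\alpha-q_*$ and $\varrho=\max_{\mathcal I}|V'|<1$. Up to an exponentially small error from the projection,

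$$
e_{\ell+1}=V(q_\ell^\alpha)-V(q_*)+M_{\ell+1},
$$

where $M_{\ell+1}$ is a martingale difference with $\|M_{\ell+1}\|_p\lesssim n^{-1/2}$. Contraction gives $\|e_\ell\|_p\lesssim n^{-1/2}$. Hence $e_{\ell+1}=V'(q_*)e_\ell+M_{\ell+1}+O(1/n)$ in $L^1$.

Sum this identity and divide by $1-V'(q_*)$. Doob's inequality and $\max_\ell|e_\ell|\le(\sum_\ell e_\ell^2)^{1/2}$ give

$$
\mathbb E\max_{\ell\le d}\Big(|e_\ell|+\Big|\sum_{j<\ell}e_j\Big|\Big)\lesssim m^{-1/2}.
$$

Also $\log(\chi(q_j^\alpha)/\chi_*)$ is a constant multiple of $e_j$ plus $O(e_j^2)$. So the first three bounds in (2.2) hold for all $j\le d$ with probability tending to one. The same estimates prove the assertion about $K_d^{\alpha\alpha}$.

*Step 2: the reference flow.* Fix $\alpha\ne\beta$ and omit these indices. If $\varphi$ is even, the first update of the pair is unchanged by $g^\beta\mapsto-g^\beta$, so we may take $x_0=\bar x_0=1-|C_0^{\alpha\beta}|$. On $\mathcal G_\ell$, Lemma 2.1(c), (e) and formula (2.3), restarted at $\ell_0$, give

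$$
n^{-3}\lesssim\bar x_\ell\lesssim(\ell+1)^{-1/\gamma},\qquad\frac{\bar x_\ell}{\bar x_{\ell+1}}\le\frac{1+O(1/(\ell+1))}{\chi(q_\ell^1)}. \tag{B.2}
$$

By (2.1), the conditional $L^p$ norm of $\psi_{q^\alpha}(g^\alpha)-\psi_{q^\beta}(g^\beta)$ is $O(\sqrt{\bar x_\ell})$. Put $S=\frac12|v^\alpha-v^\beta|^2$ and $\bar S=\mathbb E[S\mid\mathcal F_\ell]$. Conditionally on $\mathcal F_\ell$, on $\mathcal G_\ell$,

$$
\bar S\lesssim\bar x_\ell,\qquad\|S-\bar S\|_p\lesssim\frac{\bar x_\ell}{\sqrt n},\qquad\|\Lambda^\alpha-\Lambda^\beta\|_p\lesssim\sqrt{\frac{\bar x_\ell}{n}},\qquad\|\Lambda^\alpha-1\|_p\lesssim\frac1{\sqrt n}. \tag{B.3}
$$

*Step 3: differences of variances.* Only case (A) needs an argument. The projection is $1$-Lipschitz, so

$$
|q_{\ell+1}^\alpha-q_{\ell+1}^\beta|\le\varrho\Lambda^\alpha|q_\ell^\alpha-q_\ell^\beta|+O(|\Lambda^\alpha-\Lambda^\beta|).
$$

Take $\mathcal I$ so short that $\varrho^2/\min_{\mathcal I}\chi$ stays below a constant less than one. By (B.2) and (B.3),

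$$
\|\delta_{\ell+1}1_{\mathcal G_\ell}\|_p\le k_\ell\|\delta_\ell1_{\mathcal G_\ell}\|_p+O(n^{-1/2}).
$$

The factors $k_\ell$ are bounded, and after a bounded number of layers they stay below a constant less than one. Since $\delta_0=0$, we get $\|\delta_{\ell+1}1_{\mathcal G_\ell}\|_p\lesssim n^{-1/2}$.

*Step 4: correlations.* Outside an exponentially unlikely event, $\Lambda^\alpha,\Lambda^\beta\ge1/2$ and

$$
x_{\ell+1}=\frac{S-\frac12(\sqrt{\Lambda^\alpha}-\sqrt{\Lambda^\beta})^2}{\sqrt{\Lambda^\alpha\Lambda^\beta}} .
$$

The exceptional event is negligible by the lower bound in (B.2). Expanding the denominator and using (B.3) gives, in conditional $L^p$,

$$
x_{\ell+1}=\bar S+\big[S-\bar S-\tfrac12\bar S(\Lambda^\alpha+\Lambda^\beta-2)\big]+O(\bar x_\ell/n).
$$

The bracket is centered and has norm $O(\bar x_\ell/\sqrt n)$. By Lemma 2.1(a),

$$
\bar S=F_{q_\ell^1}(x_\ell)+O\Big(\bar x_\ell\big(|q_\ell^\alpha-q_\ell^1|+|q_\ell^\beta-q_\ell^1|+\delta_\ell^2\big)\Big).
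$$

Divide by $\bar x_{\ell+1}$, and apply Step 3 and (B.2). On $\mathcal G_\ell$ this gives

$$
r_{\ell+1}=\theta_\ell r_\ell+M_{\ell+1}+E_{\ell+1},
$$

where $M_{\ell+1}$ is conditionally centered and

$$
\|M_{\ell+1}1_{\mathcal G_\ell}\|_p\lesssim n^{-1/2},\qquad\|E_{\ell+1}1_{\mathcal G_\ell}\|_p\lesssim(n(\ell+1))^{-1/2}.
$$

The coefficient $\theta_\ell$ is $\mathcal F_\ell$-measurable and bounded. For $\ell\ge\ell_0$, Lemma 2.1(d) gives $|\theta_\ell|\le1$.

Let $T$ be the first layer at which (2.2) fails. The stopped sequence $r_{\ell\wedge T}$ obeys the same recursion, with $\theta_\ell=1$ and no other terms off $\mathcal G_\ell$. By (B.1), for $\ell\ge\ell_0$,

$$
\|r_{(\ell+1)\wedge T}\|_p\le\big(\|r_{\ell\wedge T}\|_p^2+O(1/n)\big)^{1/2}+O\big((n(\ell+1))^{-1/2}\big).
$$

The first $\ell_0$ layers contribute $O(n^{-1/2})$. Using $((a+b)^2+c)^{1/2}\le(a^2+c)^{1/2}+b$ for $a,b,c\ge0$, induction gives

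$$
\|r_{\ell\wedge T}\|_p\lesssim\sqrt{d/n}\asymp m^{-1/2},\qquad\ell\le d .
$$

*Step 5: union bound.* Take $p=16$. The probability that $T\le d$ and some $r_T^{\alpha\beta}$ violates (2.2) is $O(m^2\cdot m^{-4})$. For the variables $\delta_T^{\alpha\beta}$, it is $O(m^2d\cdot m^4n^{-8})$. Together with Step 1, this proves $\mathbb P(\mathcal G_d)\to1$. ∎

## Appendix C. The Sampling Step

*Proof of Lemma 4.1.* Put

$$
\tilde y=R^{1/2}y,\qquad S=\mathbb E\tilde y\tilde y^\top\preceq I,\qquad\zeta=\frac1n\sum_i(\tilde y_i\tilde y_i^\top-S).
$$

Since $B\succeq0$, we have $I+\zeta=R^{1/2}(B+\lambda)R^{1/2}\succeq\lambda R$. Let $(t_j,e_j)$ be orthonormal eigenpairs of $\zeta$, and let $k_j=\lambda e_j^\top Re_j$. Then $0\le k_j\le\min(1,1+t_j)$, and

$$
m(N_\Sigma-N_B)=\sum_jk_j\Big(\frac1{1+t_j}-1\Big)=-\lambda\operatorname{Tr}R\zeta+\lambda\operatorname{Tr}R\zeta^2-\sum_j\frac{k_jt_j^3}{1+t_j}. \tag{C.1}
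$$

The last sum has modulus at most $\sum_j\min(t_j^2,|t_j|^3)$.

The first term of (C.1) is centered, with variance at most $\mathbb E|\tilde y|^4/n\lesssim m^2/n$. Each of the other two is bounded by $\|\zeta\|_F^2$. Expanding the fourth moment of a centered i.i.d. sum gives $\mathbb E\|\zeta\|_F^4\lesssim\mathbb E|\tilde y|^8/n^2\lesssim m^4/n^2$. This proves the second claim.

For the first claim,

$$
\lambda\,\mathbb E\operatorname{Tr}R\zeta^2=\frac\lambda n\mathbb E\big[y^\top Ry\cdot y^\top R^2y\big]-\frac\lambda n\operatorname{Tr}RS^2,
$$

and the last term has modulus at most $m/n$. It remains to bound the expected remainder in (C.1).

Let $H=(n/m)^{1/6}$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the average of $n$ independent copies $X_i$ of the centered version $X$ of $\tilde y\tilde y^\top1\{|\tilde y|^2\le Hm\}$. By the moment assumption,

$$
\mathbb E\operatorname{Tr}\zeta''^2\le\frac1n\mathbb E\big[|\tilde y|^4;\,|\tilde y|^2>Hm\big]\lesssim\frac{m^2}{nH^2}=m\Big(\frac mn\Big)^{4/3}.
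$$

Next, $\|X\|\le Hm$ and $\mathbb EX^2\preceq Hm\,I$. Using $\operatorname{Tr}X_1X_2X_1X_2\le\operatorname{Tr}X_1^2X_2^2$, we get

$$
\mathbb E\operatorname{Tr}\zeta'^4\le\frac{\mathbb E\operatorname{Tr}X^4}{n^3}+\frac{3\operatorname{Tr}(\mathbb EX^2)^2}{n^2}\le4m\Big(\frac{Hm}n\Big)^2 .
$$

By Hölder's inequality, $\mathbb E\operatorname{Tr}|\zeta'|^3\lesssim m(Hm/n)^{3/2}=m(m/n)^{5/4}$.

Finally, $\min(t^2,|t|^3)\le8|t'|^3+4(t-t')^2$ for all real $t,t'$. Apply this to the ordered eigenvalues of $\zeta$ and $\zeta'$. The Hoffman–Wielandt inequality then gives

$$
\mathbb E\sum_j\min(t_j^2,|t_j|^3)\le8\,\mathbb E\operatorname{Tr}|\zeta'|^3+4\,\mathbb E\operatorname{Tr}\zeta''^2\lesssim m\Big(\frac mn\Big)^{5/4}.
$$

Taking expectations in (C.1) and dividing by $m$ completes the proof. ∎
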